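# Necessary and sufficient conditions for Bayesian consistency in all Hellinger copies of a model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hausdorff $\alpha$-entropy of Xing and Ranneby depends only on Hellinger distances and prior masses. We determine what this information can guarantee, by carrying the prior to all copies of the model. Let the true density lie in the Hellinger support of the prior. We prove that a localized Hausdorff $\alpha$-entropy condition is necessary and sufficient for a given posterior convergence rate, in probability, to hold in every bi-Lipschitz copy whose Kullback-Leibler divergences from the truth are bounded by a multiple of the squared Hellinger distances. If the truth is not an atom, then finiteness of the entropy at each radius, for some $\alpha<1$, is necessary and sufficient for consistency in every uniformly equivalent copy with Kullback-Leibler support. The main tool is a dimension-free construction of subgaussian Lipschitz images of measures on Hilbert space.

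**Keywords:** Hausdorff $\alpha$-entropy, Hellinger consistency, rate of convergence, bi-Lipschitz embedding.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

Consider a set $\mathbb F$ of probability densities, separable for the Hellinger distance $H(f,g)=\|\sqrt f-\sqrt g\|_2$, and a Borel prior $\Pi$ on $\mathbb F$. The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0\in\mathbb F$. Write $K$ for the Kullback-Leibler divergence, $B(f,r)$ for an open Hellinger ball, and
$$h(f)=H(f_0,f),\qquad A_\varepsilon=\{f:h(f)\ge\varepsilon\}.$$
The posterior is
$$\Pi_n(A)=\frac{I_n(A)}{I_n(\mathbb F)},\qquad I_n(A)=\int_AR_n\,d\Pi,\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$
Throughout we assume that $\Pi(B(f_0,r))>0$ for all $r>0$.

Ghosal et al. (1999, 2000) obtained consistency and rates from metric entropies of sieves, and Walker (2004) obtained consistency from square roots of prior masses. Xing and Ranneby (2008a) combined these approaches in the Hausdorff $\alpha$-entropy
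$$J(\delta,\mathcal G,\alpha)=\log\inf\sum_j\Pi(E_j)^\alpha ,$$
where the infimum runs over countable coverings of $\mathcal G$ by measurable sets $E_j$, each inside a Hellinger ball of radius $\delta$. Xing (2008) applied it to rates. Apart from a Kullback-Leibler assumption at $f_0$, all these results see the model only as a metric space with a measure.

Converse results are of a different kind. Barron (1988) and Xing and Ranneby (2008b) characterized exponential consistency in a fixed model through tests or events in the $n$-fold sample space. Barron et al. (1999) constructed a particular inconsistent prior, whose mechanism was studied by Bariletto and Walker (2025). Bariletto and Walker (2026) showed that the usual prior restrictions can be dropped for certain normal mixtures, using the special form of their likelihood.

Like Hausdorff measure, $J$ changes in a controlled way under bi-Lipschitz maps. This suggests the following question. *For which priors does consistency, or a given rate, survive every bounded distortion of the Hellinger metric?* The answer marks the limit of all theorems whose hypotheses are insensitive to such distortions. A single counterexample cannot settle it: from every prior that violates a proposed condition, one must build a model with the same geometry, up to constants, in which the posterior fails.

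We do this for copies in which the Kullback-Leibler divergence from the truth is at most a multiple of $h^2$. The answer is a localized Hausdorff $\alpha$-entropy condition, with no further assumption on the prior and no loss of logarithmic factors. Its sufficiency is a variation on known arguments. Its necessity is the contribution of this paper, and we know of no earlier result of this type.

Our upper bounds rest on a known inequality. If every mixture of densities in $A$ has Hellinger distance at least $\gamma$ from $f_0$, then
$$E\,I_n(A)^\alpha\le\Pi(A)^\alpha e^{-\alpha(1-\alpha)n\gamma^2},\qquad 0<\alpha<1.\tag{1}$$
For $\alpha=1/2$ the exponent $n\gamma^2/2$ is due to Walker (2004); see also Lemma 3.6 of Choi and Ramamoorthi (2008). Hölder's inequality and $EI_n(A)\le\Pi(A)$ then give (1). Since Hellinger balls are convex, (1) applies to any subset of $A_{2\gamma}$ of diameter at most $\gamma$.

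Section 2 contains the results, Section 3 two illustrations, and Section 4 comments on their scope. The longer proofs are in the appendix.

## 2 Consistency and rates in copies of a model

The closest sufficient condition is the following. Let $\mathcal W_n$ be the set of $f$ for which $K(f_0,f)$ and $E\log^2(f_0/f)(X_1)$ are both less than $\varepsilon_n^2$.

**Theorem A.** (Xing, 2008, Theorem 3) *Let $\inf_n n\varepsilon_n^2>0$, $0<\alpha<1$ and $c<(1-\alpha)/18$. Suppose that sets $\mathcal G_n$ satisfy $\Pi(A_{\varepsilon_n}\setminus\mathcal G_n)=o(e^{-2n\varepsilon_n^2}\Pi(\mathcal W_n))$ and, for all large $j$ and $n$,*
$$\exp J\big(j\varepsilon_n/3,\ \mathcal G_n\cap\{j\varepsilon_n\le h<2j\varepsilon_n\},\ \alpha\big)\le e^{cj^2n\varepsilon_n^2}\,\Pi(\mathcal W_n)^\alpha .$$
*Then $\Pi_n(A_{r_n})\to0$ in probability whenever $r_n/\varepsilon_n\to\infty$.*

**Definition.** *A* copy *is a continuous injection $T$ of $\mathbb F$ into the densities on some sample space. Its posterior $\Pi_n^T$ on $\mathbb F$ is computed from the prior $\Pi$, the likelihood $\prod_iTf(X_i)$, and data drawn from $Tf_0$. The copy is*

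- uniform *if $T$ and $T^{-1}$ are uniformly continuous for the Hellinger distances;*
- regular *if, for some $\Gamma\ge1$ and all $f,g$,*
$$\Gamma^{-1}H(f,g)\le H(Tf,Tg)\le\Gamma H(f,g),\qquad K(Tf_0,Tf)\le\Gamma h(f)^2;$$
- bounded *if it is regular, the sample space is $[0,1]$, $Tf_0=1$, and $1/2\le Tf\le3/2$ for all $f$.*

When a copy is under discussion, $R_n$, $I_n$, $P$ and $E$ refer to that copy. The map $f\mapsto\theta=\sqrt f-\sqrt{f_0}$ identifies $\mathbb F$ with a subset of the ball $\mathbb B$ of radius $\sqrt2$ in a separable Hilbert space $\mathcal H$. It sends $f_0$ to $0$ and $\Pi$ to a Borel measure on $\mathbb B$.

Two lemmas will be used to build unfavourable copies. The first extracts from any diffuse measure a part that behaves like high-dimensional noise.

**Lemma 1.** *Let $\nu$ be a Borel probability measure on the unit ball of $\mathcal H$ that gives mass at most $e^{-L}$ to every ball of radius $\delta$, where $L\ge3$. Then there is a 1-Lipschitz map $\psi$ into $\mathcal H$, defined on a Borel set of full measure, such that*
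$$\|\psi\|\le2,\qquad \nu\{\|\psi\|\ge\delta^2/8\}\ge\delta^4/100,$$
$$\int e^{\langle y,\psi\rangle}d\nu\le e^{4\|y\|^2/L}\quad\text{for all }y\in\mathcal H.\tag{2}$$
*Consequently, for $0\le\lambda\le L/128$,*
$$\iint e^{\lambda\langle\psi(x),\psi(x')\rangle^2}\nu(dx)\nu(dx')\le1+64\lambda/L.\tag{3}$$

The second lemma turns a partial embedding into a statistical model.

**Lemma 2.** *Let $0\in S\subset\mathbb B$, and let $\Phi$ be a bi-Lipschitz map of $S$ into a separable Hilbert space with $\Phi(0)=0$. For any $\kappa,\Lambda>0$ there are a bounded copy $T$, defined on all of $\mathbb B$, and a function $\chi:[0,1]\to\{-1,1\}$ such that*

(i) $\big|\int T\theta\,T\theta'-1\big|\le\kappa|\langle\Phi\theta,\Phi\theta'\rangle|$ *for $\theta,\theta'\in S$;*

(ii) $\int\chi\,T\theta=\frac14\min\{1,\Lambda\operatorname{dist}(\theta,S)\}$ *for $\theta\in\mathbb B$.*

The prior mass near $f_0$ will be measured by
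$$Z(t)=\int e^{-th^2}d\Pi .$$
This function decreases, and $Z(t)=e^{-o(t)}$ by our standing assumption. For $M\ge1$ define the set of densities with exceptionally light neighbourhoods,
$$D_{n,M}=\Big\{f:\ \Pi\big(B(f,h(f)/M)\big)\le Z(Mn)\,e^{-nh(f)^2/M}\Big\}.$$
For a sequence $r=(r_n)$, put $r_{nj}=2^jr_n$ and $C_{nj}=\{r_{nj}\le h<2r_{nj}\}$ for $j\ge0$.

**Theorem 1.** *Let $0<\alpha<1$. Let $\mathcal R$ be a class of positive sequences with $nr_n^2\to\infty$, such that $r\in\mathcal R$ implies $r/2\in\mathcal R$. The following statements are equivalent.*

(a) *$\Pi_n^T(A_{r_n})\to0$ in probability for every regular copy $T$ and every $r\in\mathcal R$.*

(b) *The same holds for every bounded copy.*

(c) *For every $r\in\mathcal R$ and $M\ge1$ there are measurable sets $\mathcal G_n$ with $\Pi(A_{r_n}\setminus\mathcal G_n)=o(Z(Mn))$ and*
$$\sum_{j\ge0}\exp\Big\{J\big(r_{nj}/M,\ \mathcal G_n\cap C_{nj},\ \alpha\big)-nr_{nj}^2/M\Big\}=o\big(Z(Mn)^\alpha\big).$$

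(d) *For every $r\in\mathcal R$ and $M\ge1$,*
$$\int_{A_{r_n}}e^{-nh^2/M}d\Pi+\Pi(A_{r_n}\cap D_{n,M})=o(Z(Mn)).$$

If $\inf_n n\varepsilon_n^2>0$, the class $\mathcal R=\{r:r_n/\varepsilon_n\to\infty\}$ gives convergence at rate $\varepsilon_n$. This includes the rate $n^{-1/2}$. Statement (c) has the form of Theorem A, while (d) involves no choice of sieve, covering or exponent.

For consistency the criterion simplifies. Set
$$\tau_\delta(t)=\Pi\big\{f:\ \Pi(B(f,\delta))\le e^{-t}\big\}.$$

**Corollary 1.** *Every regular copy, or equivalently every bounded copy, is consistent in probability if and only if*
$$\tau_\delta(t)=o(Z(Mt))\quad\text{as }t\to\infty,\qquad\text{for all }\delta>0\text{ and }M\ge1.\tag{4}$$

*Proof.* Let $\mathcal R$ consist of the constant sequences $\varepsilon$. The integral in (d) is then exponentially small, hence $o(Z(Mn))$. Also $\Pi(A_\varepsilon\cap D_{n,M})\le\tau_{\varepsilon/M}(n\varepsilon^2/M)$. Thus (4) implies (d).

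Conversely, it suffices to prove (4) for $M\ge\max(4,2/\delta)$. Put $n=\lceil t\rceil$. For large $t$, a density $f$ counted by $\tau_\delta(t)$ lies in $A_{\delta/2}$, since otherwise $B(f,\delta)\supset B(f_0,\delta/2)$. Moreover $h(f)/M\le\delta$ and $e^{-t}\le Z(Mn)e^{-n/2}$, so $f\in D_{n,M}$. Hence (d) implies (4). $\square$

Allowing arbitrary uniform distortions leads back to the unlocalized entropy.

**Theorem 2.** *Suppose that $\Pi(\{f_0\})=0$. The following statements are equivalent.*

(a) *For every $\delta>0$ there is $\alpha\in(0,1)$ with $J(\delta,\mathbb F,\alpha)<\infty$.*

(b) *Every uniform copy in which $Tf_0$ lies in the Kullback-Leibler support of the image prior is consistent almost surely.*

(c) *Every uniform copy on $[0,1]$ with $1/2\le Tf\le3/2$ for all $f$ is consistent in probability.*

**Remark.** Suppose $J(\delta,\mathbb F,\alpha)<\infty$. A covering set that contains a density counted by $\tau_{2\delta}(t)$ has mass at most $e^{-t}$, so $\tau_{2\delta}(t)\le e^{J(\delta,\mathbb F,\alpha)}e^{-(1-\alpha)t}$. The proof of Theorem 2 gives the converse. Thus uniform copies require every $\tau_\delta$ to decay exponentially, whereas regular copies only require it to decay faster than $Z(Mt)$.

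## 3 Illustrations

### 3.1 Every prior has a favourable copy

Apply Lemma 2 with $S=\{0\}$ and $\Lambda=1$. Each mixture $g$ of densities in $T(A_\varepsilon)$ has $\int\chi g\ge\min(1,\varepsilon)/4$, while $\int\chi\,Tf_0=0$. These mixtures are therefore bounded away from $Tf_0$. By (1) and Lemma 4 of Barron et al. (1999), recalled in the proof of Theorem 2, this copy is consistent almost surely.

Hence a prior violating (4) has two bounded copies, bi-Lipschitz equivalent to each other, of which exactly one is consistent.

### 3.2 Mixtures of priors

The proof of Theorem 1 uses $\mathbb F$ only as a subset of a Hilbert ball. It therefore applies to priors on the unit ball of $\ell^2$, a copy now being a parametrization $\theta\mapsto f_\theta$ with true value $0$.

Let $\beta\ge0$, $p>1$, and $\Pi=\sum_{k\ge1}\rho_k\Pi^{(k)}$ with $\rho_k\asymp k^{-p}$. The $k$th level $\Pi^{(k)}$ is uniform on the centred ball of radius $k^{-\beta}$ in the first $k$ coordinates. Put $k_n=n^{1/(2\beta+1)}$ and $\varepsilon_n=n^{-\beta/(2\beta+1)}$.

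**Theorem 3.** *If $p>\beta+3/2$, every regular copy converges at rate $n^{-1/2}$. If $p\le\beta+3/2$, every regular copy converges at rate $\varepsilon_n$, and there are a bounded copy and $\eta>0$ for which $\Pi_n^T(A_{\eta\varepsilon_n})$ does not tend to zero in probability.*

For $\beta=0$, all regular copies are thus consistent exactly when $p>3/2$. In this case the proof also gives $\tau_{1/16}(t)\gtrsim t^{1-p}$. By Theorem 2 and the Remark, some uniform copy is then inconsistent for every $p$, so the two classes of copies give different answers.

## 4 Discussion

Consider any sufficient condition for consistency or for a rate, in models with bounded likelihood ratios, that is preserved by bi-Lipschitz maps carrying the prior and the true density. By Theorem 1, such a condition implies (c). To go beyond the Hausdorff $\alpha$-entropy, an argument must use finer information about the model, such as its linear structure or the form of its likelihood.

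Our conditions are necessary for the class of copies. As Section 3.1 shows, they need not be necessary for one given model. The unfavourable copies depend on $\Pi$ and $f_0$, and their distortion may be large. We have not treated isometric copies or almost sure rates.

## Appendix

*Proof of Lemma 1.* Let $\mathcal C$ be the set of maps in $L^2(\nu;\mathcal H)$ that satisfy (2). It contains $0$, is convex, and is closed by Fatou's lemma. Let $\psi$ be the point of $\mathcal C$ nearest to the identity map $\iota$.

We first show that $\psi$ is a contraction. This adapts the corresponding property of projections in the convex order (Gozlan and Juillet, 2020). For a symmetric Borel function $k$ with values in $[0,1]$, put
$$\psi_k(x)=\psi(x)+\int k(x,x')\big(\psi(x')-\psi(x)\big)\,\nu(dx').$$
This averages $\psi$ by a Markov kernel preserving $\nu$, so $\psi_k\in\mathcal C$ by Jensen's inequality. Symmetrizing the inequality $\langle\iota-\psi,\psi_k-\psi\rangle\le0$ gives
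$$\iint k(x,x')\Big\{\|\psi(x)-\psi(x')\|^2-\langle x-x',\psi(x)-\psi(x')\rangle\Big\}\,d\nu\,d\nu\le0 .$$
Take for $k$ the indicator that the bracket is positive. It follows that $\|\psi(x)-\psi(x')\|\le\|x-x'\|$ for almost every pair. This is a closed condition, so it holds whenever $(x,\psi(x))$ and $(x',\psi(x'))$ belong to the support of the law of $(\iota,\psi)$. That defines the required set of full measure. By (2), $\psi$ has mean zero, and hence $\|\psi\|\le2$.

To show that $\psi$ is not small, we use the Gaussian observation familiar from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Identify $\mathcal H$ with a subspace of $\ell^2$. Let $X\sim\nu$, let $N$ be an independent sequence of standard normal variables, and set
$$t=L/2,\qquad Y=\sqrt t\,X+N,\qquad \hat X=E(X\mid Y).$$
Coordinatewise, $X-\hat X=-(N-E(N\mid Y))/\sqrt t$. The Cauchy-Schwarz and Jensen inequalities give
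$$Ee^{\langle y,X-\hat X\rangle}\le e^{2\|y\|^2/t},$$
first for finitely supported $y$ and then for all $y$. Therefore the map $\xi$ defined by $\xi(X)=E(X-\hat X\mid X)$ belongs to $\mathcal C$.

With $m=E\|X-\hat X\|^2$ we have $\langle\iota,\xi\rangle=m$ and $\|\xi\|_{L^2}^2\le m$. Since $\psi$ is at least as near to $\iota$ as $\xi$ is,
$$2\|\psi\|_{L^2}\ge2\langle\iota,\psi\rangle\ge2\langle\iota,\xi\rangle-\|\xi\|_{L^2}^2\ge m .$$

The divergence of the law of $(X,Y)$ from that of $(X,N)$ is $tE\|X\|^2/2\le L/4$. Under the latter law, any function of the second component is within $\delta$ of $X$ with probability at most $e^{-L}$. Fano's inequality yields
$$P(\|X-\hat X\|<\delta)\le(L/4+\log2)/L\le1/2 .$$
Thus $m\ge\delta^2/2$, and
$$\delta^4/16\le\|\psi\|_{L^2}^2\le\delta^4/64+4\nu\{\|\psi\|\ge\delta^2/8\},$$
which proves the probability bound.

Finally, write $e^{\lambda u^2}=Ee^{\sqrt{2\lambda}\,gu}$ with $g$ standard normal. By (2) and $\|\psi\|\le2$, the integral in (3) is at most
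$$Ee^{32\lambda g^2/L}=(1-64\lambda/L)^{-1/2}\le1+64\lambda/L.\qquad\square$$

*Proof of Lemma 2.* By Kirszbraun's theorem, Lipschitz maps between subsets of Hilbert spaces have Lipschitz extensions to the whole space. Let $\tilde\Phi$ extend $\Phi$ and let $\Psi$ extend $\Phi^{-1}$. Following the outer extension idea of Mahabadi et al. (2018), set
$$U\theta=\big(\tilde\Phi\theta,\ \theta-\Psi\tilde\Phi\theta\big).$$
The map $U$ is Lipschitz and equals $(\Phi,0)$ on $S$. It has the Lipschitz left inverse $(u,v)\mapsto\Psi u+v$.

On $[0,1]$ with Lebesgue measure, realize a jointly measurable centred Gaussian process $W$ with $EW(u)W(v)=\langle u,v\rangle$, together with an independent symmetric sign $\chi$. Choose $a>0$ with $a^2\le\kappa$ and $a\|U\theta\|\le1/4$ on $\mathbb B$. Define
$$T\theta=1+\tfrac14\sin W(aU\theta)+\tfrac14\chi\min\{1,\Lambda\operatorname{dist}(\theta,S)\}.$$
These are densities between $1/2$ and $3/2$, we have $T0=1$, and (ii) holds. Assertion (i) follows from
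$$E\sin W(u)\sin W(v)=e^{-(\|u\|^2+\|v\|^2)/2}\sinh\langle u,v\rangle .$$

Let $\|u\|,\|v\|\le1/4$, and put $P=W(u+v)$, $Q=W(u-v)$ and $q=\|u-v\|$. Then
$$q^2\ge E(\sin W(u)-\sin W(v))^2=E(1+\cos P)(1-\cos Q)\ge2(1-e^{-q^2/2})-\tfrac14EP^2Q^2\ge\tfrac34q^2,$$
where we used $EP^2Q^2\le3\|u+v\|^2q^2$. The last term of $T\theta$ is Lipschitz in $\theta$ and orthogonal to the sine terms. Hence $T$ is bi-Lipschitz into $L^2[0,1]$. For densities between $1/2$ and $3/2$, the $L^2$ distance is comparable to $H$, and its square dominates a multiple of $K$. So $T$ is a bounded copy. $\square$

*Proof of Theorem 1.* The implication (a)$\Rightarrow$(b) is trivial.

**(d)$\Rightarrow$(c).** Put $M'=20M$, $Z'=Z(M'n)\le Z(Mn)$ and $\mathcal G_n=\mathbb F\setminus D_{n,M'}$. The first requirement of (c) follows from (d).

Fix $j$ and write $\rho=r_{nj}$. Choose a maximal set of points $f_i\in\mathcal G_n\cap C_{nj}$ with mutual distances at least $4\rho/M'$. The balls $B(f_i,h(f_i)/M')$ are disjoint, lie in $C_j^+=\{\rho/2\le h<4\rho\}$, and each has mass greater than $Z'e^{-4n\rho^2/M'}$. Their number is therefore at most $\Pi(C_j^+)e^{4n\rho^2/M'}/Z'$.

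The balls $B(f_i,\rho/M)$ cover $\mathcal G_n\cap C_{nj}$. Passing to a partition and using $x^\alpha\le1+x$, we get
$$\exp J(\rho/M,\mathcal G_n\cap C_{nj},\alpha)\le2Z'^{\,\alpha-1}\,\Pi(C_j^+)\,e^{4n\rho^2/M'} .$$
On $C_j^+$ we have $h^2\le16\rho^2$, and each point lies in at most three of these sets. The sum in (c) is thus at most
$$6Z'^{\,\alpha-1}\int_{A_{r_n/2}}e^{-nh^2/M'}d\Pi=o(Z'^{\,\alpha}),$$
by (d) applied to $r/2$.

**(c)$\Rightarrow$(a).** Let $T$ be regular and $M\ge4\Gamma^2/(\alpha(1-\alpha))$. If a subset of $C_{nj}$ lies in a ball of radius $r_{nj}/M$, then (1) applies to its image with $\gamma=r_{nj}/(2\Gamma)$. Summing over coverings and over $j$ gives $EI_n(\mathcal G_n\cap A_{r_n})^\alpha=o(Z(Mn)^\alpha)$. Also $EI_n(A_{r_n}\setminus\mathcal G_n)=o(Z(Mn))$. Hence $I_n(A_{r_n})/Z(Mn)\to0$ in probability.

For the denominator, let $d\pi=e^{-Mnh^2}d\Pi/Z(Mn)$ and $v=n\int h^2d\pi$. Jensen's inequality gives
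$$\log\frac{I_n(\mathbb F)}{Z(Mn)}\ge Mv-\int(\log R_n)_-\,d\pi .$$
Since $E(\log R_n)_+\le ER_n\le1$, the last integral has mean at most $1+\Gamma v$. By Markov's inequality,
$$P\big(I_n(\mathbb F)<e^{-M}Z(Mn)\big)\le\frac{1+\Gamma v}{M(1+v)}\le\frac\Gamma M .$$
As $M$ is arbitrarily large, (a) follows.

**(b)$\Rightarrow$(d).** We work in $\mathbb B$. Suppose that (d) fails for $r$ and $M$, and write $Z_n=Z(Mn)$. One of the two terms in (d) is then at least $cZ_n$, for some $c>0$, along an infinite set $\mathcal N$ of integers. The radii are bounded along $\mathcal N$, so after thinning we may assume that $r_n\le\frac32r_m$ for all $m<n$ in $\mathcal N$.

We shall find $n_1<n_2<\cdots$ in $\mathcal N$, Borel sets $S_k\subset A_{r_{n_k}}$, constants $s\in(0,1/2]$ and $\kappa,c_1>0$, and a bi-Lipschitz map $\Phi$ on $S=\{0\}\cup\bigcup_kS_k$ with $\Phi(0)=0$, having two properties. First,
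$$\|\theta-\theta'\|\ge s\max(\|\theta\|,\|\theta'\|)\qquad\text{for }\theta\in S_k,\ \theta'\in S_l,\ k\ne l.\tag{5}$$
Second, every bounded copy satisfying Lemma 2(i) on $S_k$ has
$$P\big(I_{n_k}(S_k)\ge c_1Z_{n_k}\big)\ge1/2.\tag{6}$$

*Case 1: the integral in (d) is at least $cZ_n$.* Choose $\eta_n\to0$ with $e^{-n\eta_n^2/M}=o(Z_n)$. Take $n_k$ so large that $\eta_{n_k}\le r_{n_{k-1}}/2$ and that the set $S_k=\{r_{n_k}\le h<\eta_{n_k}\}$ satisfies
$$w:=\int_{S_k}e^{-n_kh^2/M}d\Pi\ge cZ_{n_k}/2 .$$
Then (5) holds with $s=1/2$. Let $\Phi$ be the identity and $\kappa=1/(2M)$. For $\theta\in S_k$,
$$\int\frac1{T\theta}=1+\int\frac{(T\theta-1)^2}{T\theta}\le1+\frac{\|\theta\|^2}M .$$
Jensen's inequality gives, with $n=n_k$,
$$E\frac w{I_n(S_k)}\le\frac1w\int_{S_k}E(R_n^{-1})\,e^{-2nh^2/M}d\Pi\le1 .$$
Thus (6) holds with $c_1=c/4$.

*Case 2: $\Pi(A_{r_n}\cap D_{n,M})\ge cZ_n$.* Put $s=1/(16M)$ and $\delta=1/(4M)$. We choose relatively compact sets $S_k$ recursively.

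The union of the sets already chosen is relatively compact, and its points have norm at least some $h_*>0$. Cover it by finitely many balls $B(x_i,s\|x_i\|)$ centred in it. Any point that would violate (5) lies in some $B(x_i,4s\|x_i\|)$. If such a ball contains a point $g\in D_{n,M}$, then $\|g\|\ge\|x_i\|/2$ and the ball is contained in $B(g,\|g\|/M)$. Its mass is then at most $Z_ne^{-nh_*^2/(4M)}$. For large $n\in\mathcal N$ we can therefore choose a compact set $Q\subset A_{r_n}\cap D_{n,M}$ that avoids these balls and has $\Pi(Q)\ge cZ_n/2$.

Put $w_j=\Pi(Q\cap C_{nj})$ and $L_j=nr_{nj}^2/(2M)$. Since $nr_n^2\to\infty$, the indices with $w_j<Z_ne^{-L_j}$ carry total mass $o(Z_n)$. Discard them, and among the others retain either the even or the odd ones, whichever carry more mass. Fix $n=n_k$ so large that $L_0\ge3$ and the retained mass $w=\sum w_j$ is at least $cZ_n/5$.

For a retained $j$, let $\nu_j$ be the law of $x=\theta/(2r_{nj})$ under $\Pi(\cdot\mid Q\cap C_{nj})$. A ball of radius $r_{nj}/(2M)$ that meets $Q\cap C_{nj}$ at $g$ is contained in $B(g,\|g\|/M)$, so its prior mass is at most $Z_ne^{-2L_j}$. Hence $\nu_j$ satisfies the hypothesis of Lemma 1 with $\delta$ and $L_j$. Let $\psi_j$ be the resulting map.

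Let $S_{kj}$ consist of the $\theta\in Q\cap C_{nj}$ for which $\psi_j(x)$ is defined and has norm at least $\delta^2/8$. Put $S_k=\bigcup_jS_{kj}$. Then (5) holds and $\Pi(S_k)\ge\delta^4w/100$. On $S_{kj}$ define
$$\Phi\theta=r_{nj}\,(a,\ a\otimes x),\qquad a=\psi_j(x)\otimes\psi_j(x),$$
using mutually orthogonal copies of $\mathcal H^{\otimes2}\oplus\mathcal H^{\otimes3}$ for different pairs $(k,j)$. The factor $a$ makes distinct points nearly orthogonal, and the factor $x$ restores injectivity.

We check that $\Phi$ is bi-Lipschitz. Within one piece, $\delta^4/64\le\|a\|\le4$ and $\|a-a'\|\le4\|x-x'\|$. Also
$$\|a\otimes x-a'\otimes x'\|\le8\|x-x'\|,\qquad \|a\|\,\|x-x'\|\le\|a\otimes x-a'\otimes x'\|+\|a-a'\| .$$
So $\Phi$ is bi-Lipschitz on each piece and $\|\Phi\theta\|\asymp\|\theta\|$, with constants depending only on $M$. For points in different pieces, both $\|\theta-\theta'\|$ and $\|\Phi\theta-\Phi\theta'\|$ are comparable to $\max(\|\theta\|,\|\theta'\|)$. This follows from (5), the parity restriction, and orthogonality.

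Now $EI_n(S_k)=\Pi(S_k)$ and
$$\operatorname{Var}I_n(S_k)=\iint_{S_k\times S_k}\Big\{\Big(\int T\theta\,T\theta'\Big)^n-1\Big\}\,d\Pi\,d\Pi .$$
By Lemma 2(i), the integrand vanishes for points in different pieces. Within $S_{kj}$ it is at most
$$\exp\big\{4\kappa ML_j\langle\psi_j(x),\psi_j(x')\rangle^2\big\}-1 .$$
Choose $\kappa$ by $256\kappa M=(\delta^4/100)^2/8$. Then (3) gives
$$\operatorname{Var}I_n(S_k)\le256\kappa M\sum_jw_j^2\le\Pi(S_k)^2/8 .$$
Chebyshev's inequality proves (6) with $c_1=c\delta^4/1000$.

*Completion in both cases.* It remains to make the likelihood small near $0$. By (5), the sets
$$V_k=\{\theta:\operatorname{dist}(\theta,S_k)<s\|\theta\|/4\}$$
are disjoint. Passing to a subsequence, and deleting the other $S_k$ from $S$, we may assume that $\sum_{l>k}\Pi(V_l)\le Z_{n_k}$. Points of $V_l$ have norm at least $\frac34r_{n_l}$. Therefore the ball $O_k=\{\|\theta\|<r_{n_k}/2\}$ misses $V_l$ for all $l\le k$.

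Let $T$ be given by Lemma 2 with $\Lambda=32\sqrt M/s$. Outside $\bigcup_lV_l$ we have
$$b(\theta):=\int\chi\,T\theta\ge\min\{1/4,\ 2\sqrt M\|\theta\|\}.$$
Write $n=n_k$ and $\Omega=\{\sum_{i\le n}\chi(X_i)\le3\sqrt n\}$. Hoeffding's inequality gives $P(\Omega^c)\le e^{-9/2}$. It also shows that the probability of $\Omega$ under $T\theta$ is at most
$$\exp\{-(\sqrt n\,b(\theta)-3)_+^2/2\}\le e^{9/2}e^{-nb(\theta)^2/4}.$$
Consequently, for large $k$,
$$E\big(1_\Omega I_n(O_k)\big)\le e^{9/2}(Z_n+e^{-n/64})+Z_n\le100Z_n ,$$
and so $P(I_n(O_k)>1000Z_n)<1/4$. Together with (6), this yields
$$P\Big(\Pi_{n_k}^T(A_{r_{n_k}/2})\ge\frac{c_1}{c_1+1000}\Big)\ge\frac14$$
for all large $k$. Since $r/2\in\mathcal R$, statement (b) fails. $\square$

*Proof of Theorem 2.* **(a)$\Rightarrow$(b).** Given $\varepsilon$, choose $\gamma>0$ with $H(Tf_0,Tf)\ge2\gamma$ on $A_\varepsilon$. Choose $\delta$ so that sets of diameter at most $2\delta$ have images of diameter at most $\gamma$. With $\alpha$ as in (a), inequality (1) gives
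$$EI_n(A_\varepsilon)^\alpha\le e^{J(\delta,\mathbb F,\alpha)}e^{-\alpha(1-\alpha)n\gamma^2}.$$
By the Borel-Cantelli lemma, $I_n(A_\varepsilon)$ is almost surely exponentially small. Lemma 4 of Barron et al. (1999) states that, under Kullback-Leibler support, $I_n(\mathbb F)\ge e^{-nc}$ eventually almost surely for each $c>0$. This proves (b).

**(b)$\Rightarrow$(c).** For the copies in (c), $K$ is bounded by a multiple of $H^2$, so Kullback-Leibler support is automatic.

**(c)$\Rightarrow$(a).** Suppose first that $\tau_\delta(t)\le Ce^{-\sigma t}$ for some $C,\sigma>0$ and all $t\ge0$. For $i\ge0$, the set
$$\{f:e^{-i-1}<\Pi(B(f,\delta))\le e^{-i}\}$$
has mass at most $Ce^{-\sigma i}$. A maximal $2\delta$-separated subset shows that it is covered by at most $e^{i+1}$ balls of radius $2\delta$. The points in none of these sets form a null set. By Hölder's inequality,
$$e^{J(2\delta,\mathbb F,\alpha)}\le\sum_{i\ge0}(Ce^{-\sigma i})^\alpha e^{(i+1)(1-\alpha)},$$
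which is finite for $\alpha$ near one.

Hence, if (a) fails, there are $\delta>0$ and $t_k\to\infty$ with $\tau_\delta(t_k)\ge e^{-t_k/(k+1)}$. Since $f_0$ is not an atom, there are $s_k\in(0,1)$, strictly decreasing to $0$, with $\Pi(h<s_k)\le\tau_\delta(t_k)$. Choose a continuous nondecreasing $\omega:[0,\sqrt2]\to[0,1]$ with $\omega(0)=0$ and $\omega(s_k)^2=2/(k+1)$.

Let $T_1f$ be the product of $f$ and the Bernoulli law with parameter $\sin^2\omega(h(f))$. The new Hellinger distance $H'$ satisfies
$$H(f,g)^2\le H'(f,g)^2\le H(f,g)^2+\{\omega(h(f))-\omega(h(g))\}^2,\qquad H'(f_0,f)^2\ge\tfrac12\omega(h(f))^2 .$$
So $T_1$ is a uniform copy. With primes denoting quantities computed from $H'$,
$$Z'(t_k)\le\Pi(h<s_k)+e^{-t_k/(k+1)}\le2\tau_\delta(t_k)\le2\tau'_\delta(t_k).$$
Thus the new model violates (4). By Corollary 1 it has a bounded copy $T_2$ that is not consistent in probability. The uniform copy $T_2T_1$ contradicts (c). $\square$

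*Proof of Theorem 3.* We have
$$\Pi(h<r)=\sum_k\rho_k\min\{1,(rk^\beta)^k\}\asymp r^q\qquad(0<r\le1),$$
where $q=\min\{1,(p-1)/\beta\}$, with $q=1$ if $\beta=0$. To see this, split the sum at $rk^\beta=1/2$. Hence $Z_n=Z(Mn)\asymp n^{-q/2}$. Whenever $nr_n^2\to\infty$, the integral in (d) is at most $e^{-nr_n^2/(2M)}Z(n/(2M))=o(Z_n)$.

For a point $\theta$ of level $k$, put $u=k^\beta\|\theta\|$. Then $u^k$ is uniform on $[0,1]$ under $\Pi^{(k)}$, and $\Pi(B(\theta,\|\theta\|/M))\ge\rho_k(u/(2M))^k$. Let $b=1/(2M\log(2M))$. We divide $A_{r_n}\cap D_{n,M}$ into three parts.

- If $k\le bn\|\theta\|^2$ and $\theta\in C_{nj}$, then $\rho_ku^k\le Z_ne^{-nr_{nj}^2/(2M)}$. At most $4bnr_{nj}^2$ levels occur for each $j$, so the total mass is $o(Z_n)$.
- If $k>bn\|\theta\|^2$ and $k^{2\beta+1}\le bn/4$, then $k\ge2$ for large $n$, and $u^2\le k^{2\beta+1}/(bn)\le1/4$. The total mass is at most $\sum_{k\ge2}2^{2-k}k^{2\beta+1}/(bn)=O(1/n)=o(Z_n)$.
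- The remaining levels have $k\gtrsim k_n$. Their total mass is $O(k_n^{1-p})$, and they lie within $O(\varepsilon_n)$ of $0$.

The third part is eventually empty if $r_n/\varepsilon_n\to\infty$. Its mass is $o(n^{-1/2})=o(Z_n)$ if $p>\beta+3/2$. Theorem 1 now gives both rates.

For the lower bound take $M=8$ and $k_n\le k\le2k_n$. With $\Pi^{(k)}$-probability tending to one, $\|\theta\|\ge k^{-\beta}/2$ and the coordinates beyond $k/2$ have norm at least $\|\theta\|/2$. The ball $B(\theta,\|\theta\|/8)$ then misses all levels $l\le k/2$. It meets a level $l>k/2$ only if $l^{-\beta}\ge\|\theta\|/2$, in which case its $\Pi^{(l)}$-mass is at most $4^{-l}$. Its prior mass is therefore at most $2^{-k}$.

Since $n\|\theta\|^2\le k$, such points lie in $D_{n,8}\cap A_{2^{-\beta-1}\varepsilon_n}$ for large $n$. Their total mass is of order $k_n^{1-p}$, which is at least of order $Z_n$ when $p\le\beta+3/2$. Thus (d) fails for $\mathcal R=\{(\eta\varepsilon_n):\eta>0\}$, and Theorem 1 provides the required copy. $\square$
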